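\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\cf}{{\cal F}}
\newcommand{\cn}{{\cal N}}
\newcommand{\ve}{\varepsilon}
\newcommand{\gm}{\gamma}
\newcommand{\Dl}{\Delta}
\newcommand{\R}{\mathbb{R}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Truncated Stochastic Approximation with Moving Bounds:\\
Convergence from Fatou's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof, from first principles, of Sharia's convergence theorem
for stochastic approximation with random moving truncations, matrix step sizes
and a random, time-dependent regression function. The proof consists of one
inequality, obtained from Fatou's lemma, and two substitutions into it. It uses
neither the Robbins--Siegmund lemma nor a martingale convergence theorem, and it
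needs no localisation and no semimartingale decomposition.
\end{abstract}

\begin{center}
Keywords: {\small Stochastic approximation, Random truncations, Almost sure
convergence}
\end{center}

\section{Introduction}

The stochastic approximation (SA) method of Robbins and Monro \cite{RM} finds a
zero $z^0$ of a function by taking small steps determined by noisy observations
of its values. It is often useful to project each iterate onto a set $U_t$.
Expanding sets compensate for fast growth of the function (see \cite{Andr}), and
shrinking sets can carry the information in a preliminary estimator. Sharia
\cite{Sh} covered both situations with the recursion
$$
Z_t=\big[\,Z_{t-1}+\gm_t(Z_{t-1})\{R_t(Z_{t-1})+\ve_t(Z_{t-1})\}\big]_{U_t},
\qquad t=1,2,\dots,
$$
in which the regression function $R_t$, the matrix $\gm_t$ and the set $U_t$ may
all be random. The main theorem of \cite{Sh} has two parts, Lemmas 2.2 and 2.3.
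The first contains all the probability. It says that, under a drift condition, a
Lyapunov function $V(Z_t-z^0)$ converges and the negative part of its drift bound
is summable. The second deduces, path by path, that $Z_t\to z^0$.

We know of two routes to the first part, and each reduces it to Doob's
supermartingale convergence theorem. The proofs in \cite{Sh} and in its sequel
\cite{SZ} quote the lemma of Robbins and Siegmund \cite{RS}. The standard proof
of that lemma (laid out, e.g., in the proof of Theorem 3.2 in \cite{NP}) rescales
the process, subtracts a compensator, stops the result to bound it from below,
applies Doob's theorem, and then undoes these operations. The other route, which
is the closest to ours, is due to Lazrieva, Sharia and Toronjadze
\cite[Theorem 1.1.1]{LST}. They write a nonnegative semimartingale as
$X=X_0+A^1-A^2+M$, factorise $1+X+A^2$ into an increasing process and a positive
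local martingale, and apply the convergence theorem to the second factor. For a
truncated procedure either route needs one more step, because the projection is
known not to increase $V$ only after a random time, which need not be a stopping
time (see Example 1).

Here no such reduction is made. Put $L_t=\log(1+V(Z_t-z^0))$. The idea is that
\begin{quote}
{\em if we select steps of the procedure, deciding on each one before it is
taken, then the sum of the selected increments of $L_t$ cannot tend to
$+\infty$.}
\end{quote}
This follows at once from Taylor's formula and Fatou's lemma. Selecting every
step shows that $L_t$ does not escape to infinity, and also gives the summability
of the drift. Selecting the steps of upcrossings shows that $L_t$ does not
oscillate. The displayed statement is unaffected by errors whose sum is finite on
almost every path, whether or not that sum is integrable. For this reason the
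hypotheses of \cite{Sh} can be used as they stand, after all expectations have
been taken. The whole argument is about as long as a textbook proof of Doob's
theorem, which the earlier routes take as an input and which, for nonnegative
supermartingales, is a special case of the result (see Example 2).

The ingredients are classical. Selecting upcrossings is Doob's device
\cite{Doob}, used here in the form given in \cite[Chapter 11]{Wil}. The principle
that a nonnegative fortune cannot grow without bound in a fair game goes back to
Ville \cite{Ville}, and upcrossings are measured by ratios in the work of Dubins
\cite{Dub}. Normalising the drift by $1+V$ and splitting it into positive and
negative parts come from \cite{LST} and \cite{Sh}. Our contribution is to combine
these in inequality \eqref{key}, which gives both conclusions of the first part
directly. The short deductions of the second part and of the corollaries follow
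\cite{Sh}, and are included to make the account complete.

Section 2.1 describes the setting, and Section 2.2 contains the theorem and its
proof. Scalar step sizes are treated in Section 2.3. The two examples are in
Section 2.4.

\section{Convergence}

\subsection{Main objects and notation}

The setting is that of \cite{Sh}. On a stochastic basis
$(\Omega,\cf,(\cf_t)_{t\ge0},P)$ we are given measurable random fields indexed by
$z\in\R^m$: predictable vectors $R_t(z)\in\R^m$, predictable $m\times m$ matrices
$\gm_t(z)$, and martingale differences $\ve_t(z)\in\R^m$. The functions $R_t$
have a common non-random zero $z^0$, and $\Psi_t(z)=R_t(z)+\ve_t(z)$ is the
observed value of $R_t(z)$.

We write $[a]^\pm=\max(\pm a,0)$. The gradient (a row vector) and the Hessian of
$V$ are $V'$ and $V''$, and matrices carry the operator norm. For a nonempty
closed convex set $U$, the point of $U$ nearest to $z$ is $[z]_U$. Random sets
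$U_t$ of this kind are {\em admissible} for $z^0$ if each $[z]_{U_t}$ is
$\cf_t$-measurable and $z^0\in U_t$ eventually.

Given admissible sets and an arbitrary $Z_0\in\R^m$, the procedure is
\begin{equation}\label{TSA}
Z_t=[\,Z_{t-1}+h_t\,]_{U_t},\qquad h_t=\gm_t(Z_{t-1})\Psi_t(Z_{t-1}),
\qquad t=1,2,\dots
\end{equation}
The noise is required to satisfy
\begin{gather}
E\{\Psi_t(Z_{t-1})\mid\cf_{t-1}\}=R_t(Z_{t-1}),\label{M1}\\
E\{\|\ve_t(Z_{t-1})\|^2\mid\cf_{t-1}\}
=\big[E\{\|\ve_t(z)\|^2\mid\cf_{t-1}\}\big]_{z=Z_{t-1}}<\infty.\label{M2}
\end{gather}
The error of the procedure is denoted by $\Dl_t=Z_t-z^0$.

\medskip\noindent
{\bf\em Convention.} The following are taken over from \cite{Sh}, where the last
one is implicit.
\begin{itemize}
\item Statements about random variables hold almost surely. {\em Eventually}
means for all $t$ beyond some finite $t_0(\omega)$.
\item An infimum over the empty set equals $1$.
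\item Conditional expectations are integrals against regular conditional
probabilities.
\item Substituting $z=Z_{t-1}$ preserves measurability: $\gm_t(Z_{t-1})$ and
$R_t(Z_{t-1})$ are predictable, and $h_t$ and $Z_t$ are adapted.
\end{itemize}

\begin{remark}\label{sub}
Under the conditional probability given $\cf_{t-1}$, the variables $Z_{t-1}$,
$\gm_t(Z_{t-1})$ and $R_t(Z_{t-1})$ are constants. So, by \eqref{M1} and
\eqref{M2}, the conditional means of $h_t$ and $\|h_t\|^2$ are finite, and they
are the values at $z=Z_{t-1}$ of $\gm_t(z)R_t(z)$ and
$E\{\|\gm_t(z)\Psi_t(z)\|^2\mid\cf_{t-1}\}$ respectively.
\end{remark}

\subsection{Convergence Lemmas}

Let $Z_t$ satisfy \eqref{TSA}--\eqref{M2}, and let $V:\R^m\to[0,\infty)$ have
bounded continuous second derivatives. Set $K=\sup_v\|V''(v)\|$ and
$$
\cn_t(u)=V'(u)\gm_t(z^0+u)R_t(z^0+u)
+\frac K2\,E\big\{\|\gm_t(z^0+u)\Psi_t(z^0+u)\|^2\mid\cf_{t-1}\big\}.
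$$
The two lemmas below are those of \cite{Sh}, with the same numbers, hypotheses
and conclusions.

\begin{lemma}\label{SL}
Assume that
\begin{description}
\item[(L)] $V(\Dl_t)\le V(\Dl_{t-1}+h_t)$ eventually;
\item[(S)] $\displaystyle\sum_{t=1}^\infty
\frac{[\cn_t(\Dl_{t-1})]^+}{1+V(\Dl_{t-1})}<\infty$.
\end{description}
Then, whatever the value of $Z_0$, the sequence $V(\Dl_t)$ has a finite limit and
\begin{equation}\label{neg}
\sum_{t=1}^\infty[\cn_t(\Dl_{t-1})]^-<\infty.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Put
$$
L_t=\log\big(1+V(\Dl_t)\big),\quad
\tilde L_t=\log\big(1+V(\Dl_{t-1}+h_t)\big),\quad
b_t=\frac{\cn_t(\Dl_{t-1})}{1+V(\Dl_{t-1})}.
$$
By Remark \ref{sub}, $b_t$ is predictable, and Taylor's inequality
$V(u+h)\le V(u)+V'(u)h+\frac K2\|h\|^2$ gives
\begin{equation}\label{step}
E\big\{e^{\tilde L_t-L_{t-1}}\mid\cf_{t-1}\big\}\le 1+b_t\le e^{b_t}.
\end{equation}
Let $H_t\in\{0,1\}$ be any predictable sequence, and let
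$S_n=\sum_{t=1}^nH_t(\tilde L_t-L_{t-1}-b_t)$. By \eqref{step},
$Ee^{S_n}\le Ee^{S_{n-1}}\le\dots\le1$, so $\liminf S_n<\infty$ by Fatou's lemma.
Hence
\begin{equation}\label{key}
\liminf_{n\to\infty}\ \sum_{t=1}^nH_t\big(L_t-L_{t-1}+[b_t]^-\big)<\infty,
\end{equation}
because this sum exceeds $S_n$ by at most
$\sum_{t=1}^\infty([L_t-\tilde L_t]^++[b_t]^+)$, which is finite by (L) and (S).

First take $H_t\equiv1$. The sum in \eqref{key} is then
$L_n-L_0+\sum_{t=1}^n[b_t]^-$. Since $L_n\ge0$, we get
\begin{equation}\label{first}
\liminf_{n\to\infty}L_n<\infty\qquad\mbox{and}\qquad
\sum_{t=1}^\infty[b_t]^-<\infty.
\end{equation}

Next fix rationals $0<p<q$, and take $H_0=0$ and
$$
H_t=\begin{cases}
1&\text{if } L_{t-1}<p,\\
0&\text{if } L_{t-1}>q,\\
H_{t-1}&\text{otherwise.}
\end{cases}
$$
Over a completed run of ones, $L$ moves from below $p$ to above $q$, so the run
contributes at least $q-p$ to the sum in \eqref{key}. A run still in progress at
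time $n$ contributes at least $-p$, since $L_n\ge0$. On the event
$\{\liminf L_t<p<q<\limsup L_t\}$ infinitely many runs are completed, and the sum
tends to $+\infty$. By \eqref{key} this event is null.

There are countably many pairs $p,q$, so $L_t$ has a limit, which is finite by
\eqref{first}. Thus $V(\Dl_t)=e^{L_t}-1$ has a finite limit, and
$[\cn_t(\Dl_{t-1})]^-=e^{L_{t-1}}[b_t]^-$ is summable by \eqref{first}.
$\diamondsuit$

\begin{lemma}\label{CL}
Assume that $V(\Dl_t)$ has a finite limit and that \eqref{neg} holds, as is the
case under (L) and (S). Assume also that, for each $\ve\in(0,1)$,
\begin{description}
\item[(V)] there is $\delta>0$ such that, eventually,
$$\inf\{V(u):\ \|u\|\ge\ve,\ z^0+u\in U_t\}>\delta;$$
\item[(C)] $\displaystyle\sum_{t=1}^\infty
\inf\big\{[\cn_t(u)]^-:\ \ve\le V(u)\le1/\ve,\ z^0+u\in U_{t-1}\big\}=\infty$.
\end{description}
Then $Z_t\to z^0$.
\end{lemma}

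\noindent{\bf Proof.} Fix a path on which the assumptions hold for all
$\ve=1/2,1/3,\dots$, and recall that $z^0+\Dl_t\in U_t$. If $\lim V(\Dl_t)>0$,
then for one of these $\ve$ and all large $t$ the point $u=\Dl_{t-1}$ satisfies
the constraints in (C), and so (C) contradicts \eqref{neg}. Thus $V(\Dl_t)\to0$.
For each of these $\ve$ we then have $V(\Dl_t)<\delta$ for large $t$, and (V)
forces $\|\Dl_t\|<\ve$. $\diamondsuit$

\begin{remark}
The proof of Lemma \ref{SL} also proves the Robbins--Siegmund lemma. Let
$X_t\ge0$ be adapted and
$E\{X_t\mid\cf_{t-1}\}\le(1+\beta_t)X_{t-1}+\xi_t-\zeta_t$, where
$\beta_t,\xi_t,\zeta_t\ge0$ are predictable and $\sum(\beta_t+\xi_t)<\infty$.
Then \eqref{step} holds with $L_t=\tilde L_t=\log(1+X_t)$ and
$b_t=\beta_t+\xi_t-\zeta_t/(1+X_{t-1})$. So $X_t$ has a finite limit and
$\sum|b_t|<\infty$, whence $\sum\zeta_t<\infty$.
\end{remark}

\subsection{Sufficient conditions}

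We now recover Corollaries 2.4--2.7 of \cite{Sh}. In them $Z_t$ satisfies
\eqref{TSA}--\eqref{M2} with a predictable scalar $\gm_t\ge0$ that does not
depend on $z$. Take $V(u)=\|u\|^2$, so that
\begin{equation}\label{NN}
\cn_t(u)=2\gm_tu^TR_t(z^0+u)+\gm_t^2E\{\|\Psi_t(z^0+u)\|^2\mid\cf_{t-1}\}.
\end{equation}
Projection onto a closed convex set containing $z^0$ does not increase the
distance to $z^0$, so (L) holds. Condition (V) holds with $\delta=\ve^2/2$.

\begin{corollary}
The sequence $\|\Dl_t\|$ has a finite limit if
\begin{description}
\item[(C1)] there are $q_t$ with $\sum q_t\gm_t<\infty$ such that eventually, for
all $z\in U_{t-1}$,
$$
\big[2(z-z^0)^TR_t(z)+\gm_tE\{\|\Psi_t(z)\|^2\mid\cf_{t-1}\}\big]^+
\le q_t(1+\|z-z^0\|^2).
$$
\end{description}
The limit is zero if, in addition,
\begin{description}
\item[(C2)] for each $\ve\in(0,1)$,
$$
\sum_{t=1}^\infty\inf\big\{[\cn_t(u)]^-:\ \ve\le\|u\|\le1/\ve,\
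z^0+u\in U_{t-1}\big\}=\infty.
$$
\end{description}
\end{corollary}

\noindent{\bf Proof.} By \eqref{NN} and (C1) at $z=Z_{t-1}$, the terms in (S) are
eventually at most $q_t\gm_t$. Condition (C) for $\ve$ is (C2) for $\sqrt\ve$.
Apply Lemmas \ref{SL} and \ref{CL}. $\diamondsuit$

\begin{corollary}\label{SC}
Let $\sum(r_t+e_t)\gm_t^2<\infty$, and assume that eventually, for all
$z\in U_{t-1}$,
\begin{description}
\item[(1)] $(z-z^0)^TR_t(z)\le0$;
\item[(2)] $\|R_t(z)\|^2\le r_t(1+\|z-z^0\|^2)$;
\item[(3)] $E\{\|\ve_t(z)\|^2\mid\cf_{t-1}\}\le e_t(1+\|z-z^0\|^2)$.
\end{description}
Then $\|\Dl_t\|$ has a finite limit. The limit is zero if, in addition,
\begin{description}
\item[(CC)] for each $\ve\in(0,1)$ there are $\nu_t$ with
$\sum\nu_t\gm_t=\infty$ such that, eventually,
$$
\inf\big\{-(z-z^0)^TR_t(z):\ \ve\le\|z-z^0\|\le1/\ve,\ z\in U_{t-1}\big\}>\nu_t.
$$
\end{description}
\end{corollary}

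\noindent{\bf Proof.} Put $d_t=-\gm_t\Dl_{t-1}^TR_t(Z_{t-1})$. By (1), $d_t\ge0$
eventually. By \eqref{M1}, \eqref{M2}, \eqref{NN}, (2) and (3), eventually
$$
\cn_t(\Dl_{t-1})\le-2d_t+\gm_t^2(r_t+e_t)(1+\|\Dl_{t-1}\|^2).
$$
So (S) holds, and $\|\Dl_t\|$ has a finite limit by Lemma \ref{SL}. The same
inequality and \eqref{neg} now give $\sum d_t<\infty$. On a path with a positive
limit, (CC) with $\ve=1/k$ for a large integer $k$ would give
$d_t\ge\nu_t\gm_t$ for large $t$, a contradiction. $\diamondsuit$

\begin{remark}
Condition (1) is printed in \cite{Sh} with $U_t$ in place of $U_{t-1}$. The proof
there uses it on $U_{t-1}$, which is also how it is stated in
\cite[Corollary 3.7]{SZ}.
\end{remark}

\subsection{Examples}

In both examples $m=1$, $z^0=0$, $\gm_t=1$ and $V(u)=u^2$.

\medskip\noindent
{\bf Example 1} This example shows why \eqref{step} is written for the point
before truncation. Let the filtration be generated by independent events $A_t$
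with $P(A_t)=t^{-2}$. Take $R_t(z)=-z$ and $\ve_t=0$, and let $U_t=\{t\}$ on
$A_t$ and $U_t=\R$ otherwise. Then $Z_t=t\,{\bf1}_{A_t}$ and $\cn_t(u)=-u^2$. By
the Borel--Cantelli lemma the sets are admissible and (L) holds, and (S) is
trivial. However, for every $t$,
$$
E\{V(\Dl_t)\mid\cf_{t-1}\}=1>0=V(\Dl_{t-1})+\cn_t(\Dl_{t-1}).
$$
So one cannot take conditional expectations in (L), and inequality (2.6) of
\cite{Sh} may fail at all times. The proof in \cite{Sh} can be repaired by
applying the Robbins--Siegmund lemma to
$X_t=\min\{V(\Dl_t),V(\Dl_{t-1}+h_t)\}$, with the extra error term
$V(\Dl_{t-1})-X_{t-1}$, which vanishes eventually. The proof of Lemma \ref{SL}
above uses (L) only along individual paths.

\medskip\noindent
{\bf Example 2} Let $M_t\ge0$ be a supermartingale with $M_0=1$. Put
$\rho_t=\sqrt{M_t/M_{t-1}}$, with $\rho_t=0$ when $M_{t-1}=0$ (in which case
$M_t=0$ too). Take $U_t=\R$, $Z_0=1$ and
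$$
\Psi_t(z)=(\rho_t-1)z,\qquad R_t(z)=\big(E\{\rho_t\mid\cf_{t-1}\}-1\big)z.
$$
Then $V(\Dl_t)=M_t$ and $\cn_t(u)=u^2(E\{\rho_t^2\mid\cf_{t-1}\}-1)\le0$, so
Lemma \ref{SL} shows that $M_t$ converges. Thus every proof of that lemma must
either quote or establish the convergence of nonnegative supermartingales. The
proof above establishes it, and the general case costs only Taylor's inequality
and the passage from $S_n$ to \eqref{key}.

\begin{thebibliography}{99}

\bibitem{Andr} \textsc{Andrad\'ottir,} S. (1995). A stochastic approximation
algorithm with varying bounds. {\em Operations Research} {\bf 43}, 1037--1048.

\bibitem{Doob} \textsc{Doob,} J.L. (1953). {\em Stochastic Processes.} Wiley,
New York.

\bibitem{Dub} \textsc{Dubins,} L.E. (1962). Rises and upcrossings of nonnegative
martingales. {\em Illinois J. Math.} {\bf 6}, 226--241.

\bibitem{LST} \textsc{Lazrieva,} N., \textsc{Sharia,} T. and
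\textsc{Toronjadze,} T. (2007). Semimartingale stochastic approximation
procedures and recursive estimation. arXiv:0705.1794.

\bibitem{NP} \textsc{Neri,} M. and \textsc{Powell,} T. (2024). A quantitative
Robbins--Siegmund theorem. arXiv:2410.15986.

\bibitem{RM} \textsc{Robbins,} H. and \textsc{Monro,} S. (1951). A stochastic
approximation method. {\em Ann. Math. Statist.} {\bf 22}, 400--407.

\bibitem{RS} \textsc{Robbins,} H. and \textsc{Siegmund,} D. (1971). A convergence
theorem for nonnegative almost supermartingales and some applications. In
{\em Optimizing Methods in Statistics} (J.S. Rustagi, ed.), Academic Press,
New York, 233--257.

\bibitem{Sh} \textsc{Sharia,} T. (2011). Truncated stochastic approximation with
moving bounds: convergence. arXiv:1101.0031.

\bibitem{SZ} \textsc{Sharia,} T. and \textsc{Zhong,} L. (2015). Rate of
convergence of truncated stochastic approximation procedures with moving bounds.
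arXiv:1508.01902.

\bibitem{Ville} \textsc{Ville,} J. (1939). {\em \'Etude critique de la notion de
collectif.} Gauthier-Villars, Paris.

\bibitem{Wil} \textsc{Williams,} D. (1991). {\em Probability with Martingales.}
Cambridge University Press, Cambridge.

\end{thebibliography}
\end{document}
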